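# On the completeness of symmetric noise for differential privacy

Claude

*Autonomous unpublished manuscript*

**Abstract**

The simplest way to achieve differential privacy is to evaluate a query of low sensitivity, perturb the answer with noise that does not depend on the data, and post-process the result. When the answers form a vertex-transitive or a distance-regular graph, there is a canonical noise, whose probability decays exponentially with the distance. Most queries have neither symmetry, and most private mechanisms do not appear to be of this form.

In this paper we prove that they all are. Given a finite database domain and $\epsilon_0<\epsilon$, we construct one finite Cayley graph such that every $\epsilon_0$-differentially-private mechanism is exactly a query of sensitivity one into that graph, followed by the canonical noise with parameter $\epsilon$, followed by post-processing. For $\epsilon_0=\epsilon$ the same holds up to an arbitrarily small error, which cannot be removed. Distance-regular graphs behave in the opposite way: to release just two counts with the accuracy available at privacy level $\epsilon_0\le 1$, they need $\epsilon\ge\sqrt{\epsilon_0}/30$.

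**Keywords:** Differential privacy, information flow, exponential mechanism, vertex-transitive graphs, distance-regular graphs.

## 1 Introduction

A mechanism is differentially private if changing one individual's record changes the probability of each output by a bounded factor. The definition came with a recipe for satisfying it: compute a query that no individual can affect much, and add noise calibrated to this sensitivity [9]. Later constructions departed from the recipe. Some let the noise depend on the database [21], and others select among outputs that have no geometry [20]. The optimal mechanism for a given analyst is, in general, just the solution of a linear program.

**Symmetric mechanisms.** Alvim, Andrés, Chatzikokolakis, Degano and Palamidessi [1] studied the recipe on graphs. Suppose that the graph of answers is vertex-transitive or distance-regular. Then reporting $w$ instead of $v$ with probability proportional to $e^{-\epsilon d(v,w)}$ is $\epsilon$-differentially private. They proved that this mechanism has the largest possible min-entropy leakage, and that it is optimal for an analyst who has a uniform prior and wants the exact answer.

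**Symmetric vs. arbitrary mechanisms.** The authors of [1] regarded these hypotheses as strong limitations. For other graphs they proposed adding artificial adjacencies until one of the symmetries appears, at some cost in utility, and they left other gain functions to future work. We allow artificial *answers* as well, and remove them afterwards by post-processing. It turns out that one of the two symmetries is then no limitation at all.

**Contributions.** We address three questions.

1. Which mechanisms can be obtained from the canonical noise on a vertex-transitive graph?
2. Are distance-regular graphs equally expressive?
3. Does symmetric noise reach the optimal utility for every query, prior and gain function?

Our results are the following.

- We prove that vertex-transitive noise is complete for pure differential privacy (Theorem 8). For every finite domain and every $\epsilon_0<\epsilon$ there is a finite group, with a word length $|\cdot|$, such that every $\epsilon_0$-differentially-private mechanism can be written exactly as
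$$x\mapsto R(\varphi(x)\cdot\xi),\qquad \Pr[\xi=g]\propto e^{-\epsilon|g|}.$$
Here $\varphi$ is a deterministic query of sensitivity one and $R$ is post-processing. The noise $\xi$ depends neither on the database nor on the mechanism.
- We show that $\epsilon_0=\epsilon$ is achievable with arbitrarily small error, but not exactly (Theorem 8 and Proposition 9).
- We prove that on any distance-regular graph other than a cycle, symmetric noise separates inputs at distance $d$ by at most $6\epsilon\sqrt d$ in total variation (Theorem 11). Hence these graphs are not complete even up to a constant factor in $\epsilon$ (Corollary 12).
- We deduce that vertex-transitive noise approaches the optimal utility for every query, prior and gain function, and the maximal leakage under every standard measure (Corollary 13).

The completeness theorem describes the structure of private mechanisms. Its groups are enormous, and it does not give an efficient algorithm.

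Section 2 recalls the background and Section 3 presents the model. Section 4 establishes completeness, Section 5 treats distance-regular graphs, and Section 6 gives the applications. Sections 7 and 8 discuss related work and conclude. The proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Channels

A *channel* is a finite matrix with non-negative entries whose rows sum to 1. Rows are inputs and columns are outputs. If $R$ is a channel, then $MR$ is a *post-processing* of $M$.

For any matrix we write $\|M\|=\max_x\sum_z|M_{x,z}|$. This is the operator norm on $\ell_\infty$, so post-processing does not increase $\|M-M'\|$. The *total variation* between two distributions is half their $\ell_1$ distance.

### 2.2 Differential privacy

All graphs are finite, undirected and connected. We write $\sim$ for adjacency and $d$ for distance.

**Definition 1.** A channel $M$ whose inputs are the vertices of a graph $G$ is *$\epsilon$-private* if $M_{x,z}\le e^\epsilon M_{x',z}$ for all $x\sim x'$ and all $z$.

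When $G$ is the graph of databases, this is $\epsilon$-differential privacy. When $G$ is the graph that a query induces on its answers, it describes the oblivious mechanisms for that query [1].

### 2.3 Graph theory

A graph is *vertex-transitive* if its automorphisms act transitively on the vertices. Let $\Gamma$ be a finite group, and let $S$ be a generating set that is closed under inverses and omits the identity. The *Cayley graph* joins $g$ to $gs$ for each $s\in S$. It is vertex-transitive, and $d(g,g')$ is the word length $|g^{-1}g'|$.

A graph is *distance-regular* if there are numbers $b_i,c_i$ such that, whenever $d(v,w)=i$, the vertex $w$ has $b_i$ neighbors at distance $i+1$ from $v$ and $c_i$ neighbors at distance $i-1$.

In both classes, the number $n_i$ of vertices at distance $i$ from a vertex does not depend on that vertex. We use the following known facts. Part (c) is a weak form of Ivanov's bound.

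**Proposition 2** ([6, §§4.1 and 5.9], [16]; see also [7]). *In a distance-regular graph of diameter $D$:*

*(a) the number of vertices at distance $i$ from $v$ and $j$ from $w$ depends only on $i$, $j$ and $d(v,w)$;*

*(b) $b_i$ is non-increasing, $c_i$ is non-decreasing, $n_ib_i=n_{i+1}c_{i+1}$, and $c_i\le b_j$ whenever $i+j\le D$;*

*(c) if $r\ge2$, $3r<D$ and $(b_{r-1},c_{r-1})\ne(b_r,c_r)$, then $(b_{3r},c_{3r})\ne(b_r,c_r)$.*

## 3 A model of symmetric mechanisms

Throughout, $\epsilon>0$ and $q=e^{-\epsilon}$.

**Definition 3.** Let $H$ be vertex-transitive or distance-regular. A channel from $H$ to $H$ is *radial* if its entry at $(v,w)$ depends only on $d(v,w)$. The *exponential channel* of $H$ is the radial channel
$$E_{v,w}=\frac{q^{d(v,w)}}{\sum_i n_iq^i}.$$

This is the mechanism of [1, Eq. (17)]. It is $\epsilon$-private by the triangle inequality.

A map $\varphi:G\to H$ has *sensitivity one* if it sends adjacent vertices to adjacent or equal vertices. It is an *isometric embedding* if it preserves all distances. For a channel $K$ on $H$, let $K_\varphi$ be the channel on $G$ whose row $x$ is row $\varphi(x)$ of $K$.

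If $\varphi$ has sensitivity one, then $E_\varphi R$ is $\epsilon$-private for every post-processing $R$. On a Cayley graph, $E_\varphi$ reports $\varphi(x)\xi$, where $\Pr[\xi=g]\propto q^{|g|}$. The question is which private channels have the form $E_\varphi R$.

## 4 Relating arbitrary and vertex-transitive mechanisms

There are two obstacles to writing a private channel in this form. The rows of $E$ are permutations of one another, whereas the rows of a private channel can have very different shapes. Moreover, the entries of $E$ are dictated by the graph, so we can control them only by designing its shortest paths.

### 4.1 Assumptions and notation

Fix $N$, and let $G$ have at most $N$ vertices. A function on $G$ is *Lipschitz* if it changes by at most 1 along each edge. Let $\Lambda$ be the set of integer-valued Lipschitz functions with minimum 0. Their values are below $N$, so $|\Lambda|\le N^N$.

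A *basic channel* is a channel with output set $\Lambda$ of the form
$$B^w_{x,\lambda}=w_\lambda q^{\lambda(x)}.$$
Since each $\lambda$ vanishes somewhere, $0\le w_\lambda\le1$.

A *profile* is a finite set $\Omega$ of *particles*, together with a surjection $\Omega\to\{0,\dots,L\}$ assigning them *levels*, where $L\ge1$. An *arrangement* is the composition of this surjection with a permutation of $\Omega$. Each arrangement $\ell$ defines a distribution $\nu_\ell$ on $\Omega$ by $\nu_\ell(\omega)\propto q^{\ell(\omega)}$.

### 4.2 The transformation

The transformation has four steps. The first makes all likelihood ratios integer powers of $q$.

**Lemma 4** (Step 1). *Every non-negative function $f$ on $G$ with $f(x)\le e^\epsilon f(x')$ for all $x\sim x'$ is a non-negative combination of the functions $q^\lambda$, $\lambda\in\Lambda$. Consequently, every $\epsilon$-private channel is a post-processing of a basic channel.*

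The second step makes the rows permutations of one another. It splits each output into pieces of many sizes, giving each size about the same total probability. A change of input then shifts the sizes, which matters only at the two ends of the range.

**Lemma 5** (Step 2). *For every $\eta>0$ there is a profile, depending only on $N,\epsilon,\eta$, with the following property. For every $G$ and every basic channel $B^w$ on $G$, there are arrangements $\ell_x$, $x\in G$, and a map $\mathrm{tag}:\Omega\to\Lambda$ such that:*

*(i) $\max_\omega|\ell_x(\omega)-\ell_y(\omega)|=d(x,y)$ for all $x,y$;*

*(ii) if $\omega$ has law $\nu_{\ell_x}$, then the law of $\mathrm{tag}(\omega)$ is within $\eta$ in $\ell_1$ of row $x$ of $B^w$.*

The third step produces $\nu_\ell$ from a graph distance. Let $m$ be a positive multiple of 12, let $P\ge2$, and let $\mathcal E$ be the edge set of the cycle $\mathbb Z_m$. Each particle receives a *cursor* on this cycle. Each tuple $a\in\mathcal E^\Omega$ receives a *lamp* with $P$ states.

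The graph $H(m,P)$ has vertices $(\ell,\theta,u)$, where $\ell$ is an arrangement, $\theta\in\mathbb Z_m^\Omega$ gives the cursor positions, and $u:\mathcal E^\Omega\to\mathbb Z_P$ gives the lamp states. Two distinct vertices are adjacent if one is obtained from the other by a *move* obeying these rules:

- Each particle either changes its level by one and keeps its cursor still, or keeps its level and slides its cursor along an arc, possibly empty.
- The arc has length at most 3 if the particle is at level 0, and at most 2 otherwise.
- The lamp $a$ may change to any state if, for some $\omega$, the arc of $\omega$ contains the edge $a_\omega$. Otherwise it keeps its state.

Moves are reversible, so the graph is undirected. Let $|\theta_\omega|$ be the distance from $\theta_\omega$ to 0 on the cycle. Let $\hat\omega(\ell,\theta,u)$ be the particle minimizing $|\theta_\omega|$, with ties broken by a fixed order.

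The idea is as follows. For large $P$, the noise almost surely changes every lamp, and this requires some cursor to go around the whole cycle. The quickest way for $\omega$ to do so begins with a descent to level 0. The descent takes $\ell(\omega)$ moves, and so contributes the factor $q^{\ell(\omega)}$. That cursor ends near its starting point while the others are spread over the cycle, so $\hat\omega$ identifies it.

**Lemma 6** (Step 3). *For every profile and every $\eta>0$ there are $m,P$ such that $H(m,P)$ is connected and vertex-transitive, and:*

*(i) for every arrangement $\ell$, if a vertex is drawn from row $(\ell,0,0)$ of the exponential channel, then the law of $\hat\omega$ is within $\eta$ in $\ell_1$ of $\nu_\ell$;*

*(ii) the diagonal entries of the exponential channel are at most $\eta$.*

The last step passes from a vertex-transitive graph to a group.

**Lemma 7** (Step 4). *Let $H$ be vertex-transitive, and let $\gamma$ be the diagonal entry of its exponential channel. There are a Cayley graph $H'$ and a surjection $\rho:H'\to H$ such that:*

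*(i) $d(g,g')=d(\rho(g),\rho(g'))$ whenever $\rho(g)\neq\rho(g')$;*

*(ii) $\rho$ maps row $g$ of the exponential channel of $H'$ to within $2\gamma$ in $\ell_1$ of row $\rho(g)$ of that of $H$.*

### 4.3 The completeness theorem

The four steps give an approximate factorization. If the given channel has any slack in its privacy parameter, the remaining error can be corrected in the post-processing.

**Theorem 8.** *Let $N\ge1$ and $\epsilon>0$.*

*(i) For every $\eta>0$ there is a finite Cayley graph $H$ such that, for every graph $G$ with at most $N$ vertices and every $\epsilon$-private channel $M$ on $G$, there are an isometric embedding $\varphi:G\to H$ and a channel $R$ with*
$$\|M-E_\varphi R\|\le\eta.$$

*(ii) For every $0\le\epsilon_0<\epsilon$ there is a finite Cayley graph $H$ such that, for every such $G$ and every $\epsilon_0$-private channel $M$ on $G$, there are an isometric embedding $\varphi:G\to H$ and a channel $R$ with*
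$$M=E_\varphi R.$$

*In both parts, $E$ is the exponential channel of $H$ with parameter $\epsilon$.*

Thus a channel is $\epsilon$-private if, and only if, it is a limit of channels $E_\varphi R$ built on finite groups. The limit is necessary.

**Proposition 9.** *For every $\epsilon>0$ there is an $\epsilon$-private channel on the clique with four vertices that is not equal to $E_\varphi R$ for any vertex-transitive $H$, any $\varphi$ of sensitivity one and any $R$.*

## 5 The limits of distance-regularity

The two symmetries are interchangeable in the bounds of [1]. We now show that Theorem 8 fails for distance-regular graphs, even if every radial channel is allowed. The reason is that, cycles apart, these graphs branch out for a constant fraction of their diameter.

**Lemma 10.** *In a distance-regular graph of diameter $D$ that is not a cycle, $b_j\ge2c_j$ for all $1\le j\le D/8$.*

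A general $\epsilon$-private channel can distinguish inputs at distance of order $1/\epsilon$. Branching prevents a radial channel from doing so below distance of order $1/\epsilon^2$.

**Theorem 11.** *Let $K$ be a radial $\epsilon$-private channel on a distance-regular graph that is not a cycle. Then the total variation between rows $v$ and $w$ of $K$ is at most $6\epsilon\sqrt{d(v,w)}$.*

For $d(v,w)\le1/\epsilon^2$ this order is attained by randomized response on the hypercube.

Cycles escape the bound, but they have only one dimension. Consider two counting queries on disjoint populations, whose answer graph is a square grid.

**Corollary 12.** *Let $0<\epsilon_0\le1$, $s=\lceil8/\epsilon_0\rceil$, and $G=\{0,\dots,(8s-1)s\}^2$. Let $M$ be the $\epsilon_0$-private channel that applies the truncated geometric mechanism [13] independently to both coordinates. Let $M'$ be a convex combination of channels $K_\varphi R$, where each $K$ is radial and $\epsilon$-private on a distance-regular graph and each $\varphi$ has sensitivity one. If $\|M-M'\|\le1/5$, then*
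$$\epsilon\ge\sqrt{\epsilon_0}/30.$$

## 6 Application to leakage and utility

### 6.1 Optimal mechanisms

For a prior $\pi$ and a gain function $g$ on a finite set of guesses, the utility of a channel is
$$\mathcal U(M)=\sum_z\max_y\sum_x\pi_xM_{x,z}\,g(x,y).$$

Call a real function of channels on $G$ *admissible* if it is continuous for each fixed output set and does not increase under post-processing. Utility is admissible. So are Shannon leakage, min-entropy leakage and $g$-leakage [2], under any prior.

**Corollary 13.** *For every admissible $\Phi$,*
$$\sup_{M\ \epsilon\text{-private}}\Phi(M)=\sup_{H,\varphi}\Phi(E_\varphi),$$
*where $H$ ranges over finite Cayley graphs and $\varphi$ over isometric embeddings of $G$. Moreover, for gain functions with values in $[0,1]$, the single graph of Theorem 8(i) gives utility within $\eta$ of the optimum for every $G$ with at most $N$ vertices and every prior, with a suitable choice of $\varphi$.*

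Hence any upper bound on leakage that holds for the channels $E_\varphi$ holds for all private mechanisms. Also, designing a near-optimal mechanism reduces to choosing a deterministic query, with the noise fixed in advance.

### 6.2 Examples

**Example 14.** In [1, Example 32] the answers form a line of six points, the prior is uniform, the gain is the identity, and $\epsilon=\ln2$. Closing the line into a ring gives utility $8/21$, while the optimum is $4/9$. Embedding the line in a ring of ten points gives $40/93$, and longer rings approach $4/9$. Theorem 8 provides an analogue of these long rings for every graph and every mechanism.

**Example 15.** Artificial adjacencies alone can lose an unbounded factor. Attach a path of $k$ vertices to a clique of $k$ vertices, and keep the uniform prior and the identity gain. A vertex-transitive supergraph on the same vertices has degree at least $k$, so its exponential channel has utility at most $1/(1+kq)$. Adding geometric noise to the distance from the clique gives utility at least $(1-q)/(2+2q)$ for every $k$.

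## 7 Related work

The closest work is [1], from which we take the model, the two classes of graphs and the exponential channel. Dwork et al. [9] had already considered noise decaying exponentially in a general metric. ElSalamouny et al. [11] extended the optimality result of [1] to certain non-symmetric graphs and regions of priors. Edwards et al. [10] bounded leakage on arbitrary graphs by symmetrization. We know of no earlier result showing that symmetric noise generates all private mechanisms.

McSherry and Talwar [20] observed that every private mechanism is an instance of their exponential mechanism, with the logarithm of its own probabilities as the score. That representation imposes no structure. In Theorem 8 the score is a fixed word metric, and the data enter only through one group element.

Ghosh et al. [13] proved that geometric noise followed by post-processing is optimal for a counting query, for every prior and monotone loss. Geng and Viswanath [12] proved that data-independent noise is optimal for one real-valued query, under a mild condition. Brenner and Nissim [5] showed that, beyond counts, one mechanism generally cannot be optimal for all analysts. This agrees with Corollary 13, where the embedding depends on the analyst.

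Awan and Dong [4] and Harrison and Manurangsi [15] found limitations of additive noise in particular settings. Steinke [23] asked whether noisy answers to low-sensitivity queries can replace the exponential mechanism. Leeman and Manurangsi [19] nearly matched its error with adaptive Gaussian queries. Theorem 8 concerns a different form of this question, with a single query and pure privacy, but with noise in a non-commutative group.

Several of our tools are borrowed. Step 1 is a graph version of the decomposition into staircase mechanisms [17, 3]. Step 2 adapts the idea behind the embezzling states of van Dam and Hayden [8]. Step 3 is modelled on lamplighter graphs, and Step 4 is Sabidussi's construction [22]. Embeddings of graphs in Cayley graphs are classical [14], but do not control the exponential channel. Lemma 10 combines Ivanov's bound with two inequalities due to Koolen [18], whose short proofs we include.

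## 8 Conclusion

We have shown that the exponential channel on vertex-transitive graphs generates all of pure differential privacy on finite domains, with an arbitrarily small loss. Distance-regular graphs, although they satisfy the same leakage bound, can force the privacy parameter up from $\epsilon_0$ to order $\sqrt{\epsilon_0}$.

The main question left open is quantitative. We do not know how small the group can be, or whether efficient mechanisms have efficient factorizations.

## A Proofs

### A.1 Relating arbitrary and vertex-transitive mechanisms (Section 4)

**Proof of Lemma 4.** If $f$ is not identically zero, it is positive because $G$ is connected. Write $f=q^\sigma$, where $\sigma$ is Lipschitz. For $t\in[0,1]$, the function $\lambda_t=\lceil\sigma-t\rceil$ is integer-valued and Lipschitz. If $t$ is uniform, then $\lambda_t(x)+t-\sigma(x)$ is uniform on $[0,1)$ for each $x$. Therefore
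$$\int_0^1q^t\,q^{\lambda_t(x)}\,dt=f(x)\int_0^1q^t\,dt .$$
Each $q^{\lambda_t}$ is a positive multiple of some $q^\lambda$ with $\lambda\in\Lambda$. This proves the first claim.

Applying it to each column of $M$ gives $M_{x,z}=\sum_\lambda r_{\lambda,z}q^{\lambda(x)}$ with $r_{\lambda,z}\ge0$. Put
$$w_\lambda=\sum_zr_{\lambda,z},\qquad R_{\lambda,z}=r_{\lambda,z}/w_\lambda,\tag{1}$$
and let row $\lambda$ of $R$ be any distribution if $w_\lambda=0$. Then $B^w$ is a channel and $M=B^wR$. □

**Proof of Lemma 5.** Implicit constants depend only on $N$ and $\epsilon$. Take an integer $T>N$ and put $L=T+N$. Define $\beta(h)=h+1$ for $h<T$, and $\beta(h)=q^{-h}$ for $T\le h\le L$. Then
$$\sum_{h=0}^L\beta(h)q^h=O(1),\qquad\beta(h-1)=O(\beta(h)).\tag{2}$$

We build $\Omega$ as a multiset of Lipschitz functions $G\to\{0,\dots,L\}$, and set $\ell_x(\omega)=\omega(x)$.

*Main particles and rulers.* For each $\lambda\in\Lambda$ and each integer $0\le t<T$, include $\lfloor w_\lambda q^{-t}\rfloor$ copies of $\lambda+t$, tagged $\lambda$. These are the main particles. For each $y\in G$, also include the ruler $d(\cdot,y)$. Particles other than the main ones are tagged arbitrarily.

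Let $C_x(h)$ count the particles so far whose level at $x$ is at most $h$. We claim that
$$C_x(h)=\frac{q^{-h}}{1-q}+O(\beta(h)).\tag{3}$$
For $h<N$ we have $C_x(h)=O(1)$, and for $h\ge T$ we have $C_x(h)=O(q^{-h})$, so (3) holds in these ranges. For $N\le h<T$,
$$C_x(h)=\sum_\lambda\sum_{t=0}^{h-\lambda(x)}w_\lambda q^{-t}+O(h+1)=\frac{q^{-h}}{1-q}\sum_\lambda w_\lambda q^{\lambda(x)}+O(h+1).$$
The last sum is 1 because $B^w$ is a channel, which proves (3).

*Fillers.* For each $x$ and each $h<L$, add $\max_yC_y(h)-C_x(h)$ copies of the function equal to $h$ at $x$ and to $h+1$ elsewhere. Call these fillers of height $h$. By (3) there are $O(\beta(h))$ of them.

The number of particles with level at most $h$ at $x$ is now $\max_yC_y(h)$ plus the number of fillers of height less than $h$. This does not depend on $x$. Hence the number with level exactly $h$ does not depend on $x$ either. By (2) and (3), it differs from $q^{-h}$ by at most $C\beta(h)$, for some $C=C(N,\epsilon)$.

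*Constants.* For each $h$, add $O(\beta(h))$ copies of the constant function $h$, so that exactly $\lceil q^{-h}+C\beta(h)\rceil$ particles have level $h$. All the $\ell_x$ are now arrangements of one profile, which depends only on $N,\epsilon,T$.

Every particle is Lipschitz and the rulers are present, so (i) holds.

For (ii), give $\omega$ the weight $q^{\ell_x(\omega)}$. By (2), the rulers, fillers and constants have total weight $O(1)$. The main particles tagged $\lambda$ have total weight
$$\sum_{t<T}\lfloor w_\lambda q^{-t}\rfloor q^{t+\lambda(x)}=T\,B^w_{x,\lambda}+O(1).$$
The law of the tag is therefore within $O(1/T)$ of row $x$ of $B^w$. Take $T$ large. □

**Proof of Lemma 6.** The following maps preserve the rules for moves:

- permuting $\Omega$, simultaneously in $\ell$, in $\theta$ and in the indices of the lamps;
- rotating one cursor, together with the corresponding coordinate of the lamp indices;
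- adding a fixed function to $u$.

Together they act transitively, so $H(m,P)$ is vertex-transitive.

Fix $v=(\ell,0,0)$. For $v'=(\ell',\theta,u)$, define
$$\tau_\omega=\ell(\omega)+\ell'(\omega)+\lceil|\theta_\omega|/3\rceil,\qquad\tau=\min_\omega\tau_\omega.$$
We show that, for all $m$ large enough in terms of the profile,
$$d(v,v')\le m/3+\tau,\tag{4}$$
$$d(v,v')\ge\min(m/2,\;m/3+\tau)\quad\text{if $u$ vanishes nowhere.}\tag{5}$$
In particular, (4) shows that the graph is connected.

*Proof of (4).* A *swap* exchanges the levels of two particles on consecutive levels. Fix $\omega$. Every level is occupied, so $\ell(\omega)$ swaps take $\ell$ to an arrangement $\ell_1$ with $\ell_1(\omega)=0$. Likewise, $\ell'(\omega)$ swaps take $\ell'$ to an arrangement $\ell_2$ with $\ell_2(\omega)=0$.

In $\ell_1$, the particles other than $\omega$ occupy an interval of levels. If it is a single level, then $\ell_1=\ell_2$. Otherwise the graph joining places on consecutive levels is connected, so the transpositions along its edges generate all permutations. In either case $\ell_1$ can be turned into $\ell_2$ by swaps not involving $\omega$. Their number is bounded in terms of the profile, and we take $m/12$ larger than this bound.

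Start from $v$ and go to $\ell_1$. In the next $m/3+\lceil|\theta_\omega|/3\rceil$ moves, send the cursor of $\omega$ once around the cycle and on to $\theta_\omega$. It crosses every edge, so every lamp can be set to its target state.

During the first $m/4$ of these moves, bring the other cursors to their targets, which are at distance at most $m/2$. During the next $m/12$, turn $\ell_1$ into $\ell_2$. Once the cursor of $\omega$ has arrived, go from $\ell_2$ to $\ell'$. The total is $m/3+\tau_\omega$ moves.

*Proof of (5).* Consider a path from $v$ to $v'$. If each cursor $\omega$ missed some edge $a_\omega$, the lamp $a=(a_\omega)_\omega$ would remain 0. So some cursor $\omega$ crosses every edge.

The lift of its walk to $\mathbb Z$ contains a portion with displacement $\pm m$. Deleting that portion leaves a walk from 0 to $\theta_\omega$ on the cycle. The cursor thus travels at least $m+|\theta_\omega|$.

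If $\omega$ is never at level 0, this takes at least $m/2$ moves. Otherwise, at least $\ell(\omega)+\ell'(\omega)$ moves change its level and leave its cursor still. Every other move advances the cursor by at most 3, so the path has length at least $m/3+\tau_\omega$.

*The law of $\hat\omega$.* Choose $P\ge m$ so large that the fraction of functions $u$ that vanish somewhere is at most $q^{m/2}$. For these we use $0\le q^{d(v,v')-m/3}\le q^{-m/3}$. For the others, (4) and (5) give
$$q^\tau\le q^{d(v,v')-m/3}\le q^\tau+q^{m/6}.$$
The average of $q^{d(v,v')-m/3}$ over $u$ therefore differs from $q^\tau$ by at most $2q^{m/6}$.

Identify $\mathbb Z_m$ with the integers in $(-m/2,m/2]$. Since $mq^{m/6}\to0$, the probability that $\hat\omega=\omega$ is proportional to
$$W_m(\omega)=\sum_{\ell'}\sum_{j\in\mathbb Z_m}\Big(m^{1-|\Omega|}\sum_{\theta:\ \theta_\omega=j,\ \hat\omega=\omega}q^\tau\Big)+o(1).$$

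Fix $\ell'$ and $j$, and let $m\to\infty$. For all but a vanishing fraction of the $m^{|\Omega|-1}$ choices of the other cursors, each is farther than $|j|+6L+3$ from 0. In that case $\hat\omega=\omega$ and $\tau=\tau_\omega$. So the bracket tends to $q^{\ell(\omega)+\ell'(\omega)+\lceil|j|/3\rceil}$.

The bracket is always at most $q^{|j|/3}$, because $\hat\omega=\omega$ implies $\tau\ge|j|/3$. By dominated convergence,
$$W_m(\omega)\longrightarrow q^{\ell(\omega)}\Big(\sum_{\ell'}q^{\ell'(\omega)}\Big)\Big(\sum_{j\in\mathbb Z}q^{\lceil|j|/3\rceil}\Big).$$
The last two factors are positive and, by symmetry, independent of $\omega$. Hence the law of $\hat\omega$ tends to $\nu_\ell$. There are finitely many $\ell$, so (i) holds for large $m$.

Finally, the degree is at least $P$, so the diagonal entry is at most $1/(1+qP)$. This gives (ii) for large $m$. □

**Proof of Lemma 7.** Let $\Gamma$ be the automorphism group of $H$, and fix a vertex $o$. Put $\rho(g)=go$ and $S=\{g\ne1:d(o,go)\le1\}$.

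The triangle inequality gives $|g|\ge d(o,go)$. Conversely, suppose $go\ne o$, and take a shortest path $o=v_0,\dots,v_k=go$. Choose $g_i$ with $g_io=v_i$, where $g_0=1$ and $g_k=g$. Each $g_i^{-1}g_{i+1}$ lies in $S$, so $|g|\le k$. If $go=o$, then $|g|\le1$. Thus $S$ generates $\Gamma$, and its Cayley graph satisfies (i).

The fibers of $\rho$ have equal size. By (i), the image of row $g$ is obtained from row $\rho(g)$ by decreasing its diagonal entry and renormalizing. At most $\gamma$ is removed, so the $\ell_1$ change is at most $2\gamma$. □

**Proof of Theorem 8.** (i) Apply Lemmas 5 and 6 with $\eta/4$, and then Lemma 7. The resulting Cayley graph depends only on $N,\epsilon,\eta$.

Write $M=B^wR_0$ by Lemma 4, and consider $x\mapsto(\ell_x,0,0)$. By Lemma 5(i), this map sends adjacent vertices to adjacent vertices. It does not decrease distances, because a move changes each level by at most 1. So it is isometric. By Lemma 7(i), any lift $\varphi$ of it to the Cayley graph is isometric too.

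Let $R$ apply $\rho$, $\hat\omega$, tag and $R_0$, in this order. The errors from Lemmas 7, 6 and 5 sum to at most $\eta/2+\eta/4+\eta/4=\eta$.

(ii) Fix $x_0\in G$, and put
$$\mu_z=M_{x_0,z},\qquad\kappa=(1-e^{\epsilon_0-\epsilon})\,N^{-N}e^{-\epsilon_0N}.$$
Since $\mu_z\le e^{\epsilon_0N}M_{x,z}$, the function $f(x)=M_{x,z}-\kappa\mu_z\sum_\lambda q^{\lambda(x)}$ lies between $e^{\epsilon_0-\epsilon}M_{x,z}$ and $M_{x,z}$. It therefore satisfies the hypothesis of Lemma 4. Hence
$$M_{x,z}=\sum_\lambda r_{\lambda,z}q^{\lambda(x)}\quad\text{with}\quad r_{\lambda,z}\ge\kappa\mu_z.$$
Evaluating at $x_0$ also gives $r_{\lambda,z}\le q^{-N}\mu_z$. Defining $w$ and $R$ by (1), we obtain $M=B^wR$ with
$$\kappa\le w_\lambda\le1,\qquad\kappa\mu_z\le R_{\lambda,z}\le q^{-N}\mu_z/\kappa.\tag{6}$$

The matrix $(q^{\lambda(x)})$ has full row rank. Indeed, let $\lambda$ be 0 at $x$ and 1 elsewhere. Its column, minus $q$ times the constant column, is $1-q$ times the indicator of $x$. By (6), $B^w$ then has a right inverse $Q$ with $\|Q\|\le C$, where $C$ depends only on $N,\epsilon,\epsilon_0$.

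Choose $\eta=\kappa^2q^N/(2C)$, and take the graph of part (i). It provides a channel $A=E_\varphi R_1$ with $\|A-B^w\|\le\eta$. Since $\|AQ-I\|\le1/2$, the matrix $Q'=Q(AQ)^{-1}$ exists, and it satisfies $AQ'=I$ and $\|Q'\|\le2C$. Define
$$R'=R+Q'(B^w-A)R.$$
Then $AR'=B^wR=M$.

It remains to check that $R'$ is a channel. Its rows sum to 1 because those of $B^w-A$ sum to 0. By (6), each entry in column $z$ of the correction has absolute value at most
$$2C\eta\,q^{-N}\mu_z/\kappa=\kappa\mu_z,$$
so $R'$ is non-negative. Hence $M=E_\varphi(R_1R')$. □

**Proof of Proposition 9.** Let the outputs be the two-element sets $Z$ of vertices. Put $M_{x,Z}=1/(3+3q)$ if $x\in Z$, and $M_{x,Z}=q/(3+3q)$ otherwise.

Suppose $M=E_\varphi R$. The rows of $M$ are distinct, so $\varphi$ is injective. Fix $x_0$ and let $w=\varphi(x_0)$. Column $w$ of $E_\varphi$ equals some $\gamma>0$ at $x_0$, and $q\gamma$ elsewhere.

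Choose $Z$ with $R_{w,Z}>0$, and take $x\in Z\setminus\{x_0\}$ and $x'\notin Z$. In every column of $E_\varphi$, the entry at $x'$ is at least $q$ times the entry at $x$. Since $M_{x',Z}=qM_{x,Z}$, equality must hold in column $w$. Its entry at $x'$ is then $q^2\gamma$, a contradiction. □

### A.2 The limits of distance-regularity (Section 5)

**Proof of Lemma 10.** We first prove Koolen's inequalities, in the form
$$c_j+c_{i-j}>c_i\ \Longrightarrow\ c_{i-1}=c_i\qquad(1\le j<i\le D),\tag{7}$$
$$c_j+b_{i+j}>b_i\ \Longrightarrow\ b_{i+1}=b_i\qquad(i,j\ge1,\ i+j\le D).\tag{8}$$
Fix $x,y$ at distance $i$.

For (7), let $Z=\{z:d(x,z)=j,\ d(z,y)=i-j\}$. To each of the $c_i$ neighbors $a$ of $x$ that are closer to $y$, associate the set of $z\in Z$ with $d(a,z)=j-1$. These sets have equal size by Proposition 2(a), and each $z$ lies in $c_j$ of them. So each has density $c_j/c_i$ in $Z$.

Symmetrically, for each neighbor $a'$ of $y$ closer to $x$, the set of $z\in Z$ with $d(z,a')=i-j-1$ has density $c_{i-j}/c_i$. If the two densities sum to more than 1, the sets intersect, so $d(a,a')\le i-2$ for all $a,a'$. Fixing $a$ gives $c_{i-1}\ge c_i$.

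For (8), let $Z=\{z:d(y,z)=j,\ d(x,z)=i+j\}$. Let $a$ be a neighbor of $y$ farther from $x$, and let $a'$ be a neighbor of $x$ farther from $y$. The same double counting shows that the conditions $d(a,z)=j-1$ and $d(a',z)=i+j+1$ define subsets of $Z$ of densities $c_j/b_i$ and $b_{i+j}/b_i$. If these sum to more than 1, then $d(a,a')\ge i+2$ for all $a,a'$. Fixing $a'$ gives $b_{i+1}\ge b_i$.

Now suppose that $b_j<2c_j$, with $1\le j\le D/8$. Proposition 2(b) gives
$$c_i\le b_j<2c_j\le c_j+c_{i-j}\qquad(2j\le i\le D-j),$$
$$b_i\le b_j<2c_j\le c_j+b_{i+j}\qquad(j\le i\le D-2j).$$
By (7) and (8), the pair $(b_i,c_i)$ is constant for $2j\le i\le6j$. Let $r\ge1$ be the first index at which it takes this value. By monotonicity it is constant on $[r,6j]$. Since $3r\le6j<D$, Proposition 2(c) forces $r=1$. Hence $c_2=c_j=c_1=1$ and $b_1=b_j=1$.

Because $c_2=1$, the neighborhood of a vertex is a disjoint union of cliques, each of size $b_0-b_1$. So $b_0-1$ divides $b_0$. Thus $b_0=2$, and the graph is a cycle. □

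**Proof of Theorem 11.** The bound is trivial for $\epsilon>1$, so let $\epsilon\le1$. Write $K_{v,w}=p(d(v,w))$, and let $\Psi_{v,w}=\sqrt{K_{v,w}}$. By Proposition 2(a), the squared Euclidean distance between two rows of $\Psi$ is a function of the graph distance:
$$F(d(v,w))=2-2(\Psi^2)_{v,w}.$$
Put $\delta_i=F(i+1)-F(i)$ and $j=\lfloor D/8\rfloor$.

*A recurrence.* Let $\Delta$ be the graph Laplacian, that is, $b_0I$ minus the adjacency matrix. The entries of $\Psi\Delta$ depend only on the distance. So $\Psi\Delta$ is symmetric, and $\Psi$ commutes with $\Delta$. For $d(v,w)=i$ with $1\le i<D$,
$$b_i\delta_i-c_i\delta_{i-1}=\sum_{w'\sim w}\big(F(d(v,w'))-F(i)\big)=2(\Psi\Delta\Psi)_{v,w}.$$
The matrix $2\Psi\Delta\Psi$ is positive semidefinite. The same computation with $v=w$ shows that all its diagonal entries equal $b_0F(1)$. No entry can exceed this value, so
$$b_i\delta_i\le c_i\delta_{i-1}+b_0F(1).\tag{9}$$

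*The last term of (9).* Privacy gives
$$\big(\sqrt{p(i)}-\sqrt{p(i+1)}\big)^2\le(e^{\epsilon/2}-1)^2\min\{p(i),p(i+1)\},$$
and $(e^{\epsilon/2}-1)^2\le\epsilon^2/2$. Summing over the neighbors of a vertex and over all outputs,
$$b_0F(1)=2\sum_{i<D}n_ib_i\big(\sqrt{p(i)}-\sqrt{p(i+1)}\big)^2\le\epsilon^2\sum_{i<D}n_ib_i\min\{p(i),p(i+1)\}.$$
For $i\ge j$ we have $n_ib_i\le n_ib_j$. For $i<j$ we have $n_ib_i=n_{i+1}c_{i+1}\le n_{i+1}b_j$. Since $\sum_in_ip(i)=1$, it follows that $b_0F(1)\le2\epsilon^2b_j$.

*Conclusion.* In particular $\delta_0\le2\epsilon^2$. For $1\le i\le j$, (9) and Lemma 10 give
$$\delta_i\le\tfrac12\max(\delta_{i-1},0)+2\epsilon^2.$$
By induction $\delta_i\le4\epsilon^2$, and so $F(k)\le4\epsilon^2k$ for $k\le j+1$.

Since $D\le8(j+1)$, a shortest path of any length $k$ splits into at most eight pieces of length at most $j+1$. The triangle and Cauchy–Schwarz inequalities give
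$$\sqrt{F(k)}\le2\epsilon\sqrt{8k}\le6\epsilon\sqrt k.$$
By Cauchy–Schwarz again, the total variation between two distributions is at most the Euclidean distance between their square roots. □

**Proof of Corollary 12.** Let $X$ be the set of the $64s^2$ grid points whose coordinates are multiples of $s$. Geometric noise has absolute value at least $s/2$ with probability at most $2e^{-4}$, and truncation does not increase the error. So rounding the output of $M$ to $X$ recovers each input in $X$ with probability at least $1-4e^{-4}>0.9$.

For $M'$ this probability is at least $0.8$. Hence some component $K_\varphi R$ of $M'$ recovers a uniform element of $X$ with probability at least $0.8$.

The graph of this component is not a cycle. If it were, $\varphi$ would take at most $2\,\mathrm{diam}(G)+1\le32s^2$ values, and the probability of recovery would be at most $1/2$.

Partition $X$ into pairs at distance $s$. On some pair the average probability of recovery is at least $0.8$, so the two corresponding rows of $K$ have total variation at least $0.6$. Their indices are at distance at most $s$, and Theorem 11 gives $6\epsilon\sqrt s\ge0.6$. Since $s\le9/\epsilon_0$, we obtain $\epsilon\ge\sqrt{\epsilon_0}/30$. □

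### A.3 Application to leakage and utility (Section 6)

**Proof of Corollary 13.** Each $E_\varphi$ is $\epsilon$-private, which gives one inequality. Conversely, by Theorem 8(i), every $\epsilon$-private $M$ is a limit of channels $E_\varphi R$ with the same output set as $M$. Along such a sequence,
$$\Phi(E_\varphi)\ge\Phi(E_\varphi R)\to\Phi(M).$$

For gains in $[0,1]$ we have $|\mathcal U(M)-\mathcal U(M')|\le\|M-M'\|$. The last claim follows by applying Theorem 8(i) to an optimal channel. Such a channel exists by compactness, since the outputs may be taken to be the guesses. □
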